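# Relevance at Equilibrium: Finite Games for Backward Attribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backward attribution methods pass a network's output back to its inputs through local rules. Zimmermann et al. (2026) obtain $\alpha\beta$ Layer-wise Relevance Propagation (LRP) from an equilibrium of their Routing Game. That game needs entropy bonuses and a log-space recursion, and it reproduces the network only at temperature $\tau=1$. We remove both restrictions. We represent the tempered $\alpha\beta$ rule by ordinary finite stochastic games of linear size, whose values are the activations and which receive the input only through terminal payoffs. Two players suffice exactly when $1/\tau$ is an integer. Three suffice exactly when $\tau$ is rational, and they reproduce the entire trajectory law. Finite zero-sum or turn-based games never suffice. More generally, up to null sets, the attribution maps of finite games are exactly the bounded piecewise rational maps for two players, and the bounded semialgebraic maps for three or more. If regularized binary choices are allowed, two players cover every $\tau>0$, as well as transformers whose attention is not held fixed.

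## 1 Introduction

Attribution maps are used to debug and steer models, so it matters what a backward pass computes. Zimmermann et al. (2026) propose that it computes where the equilibrium play of a game spends its weight. Their main representation theorem (their Theorem 2) writes the $\alpha\beta$-LRP relevance of neuron $i$ as
$$R_i=f(x)\bigl(\Gamma_x(s_{i,+})-\Gamma_x(s_{i,-})\bigr),$$
where $\Gamma_x$ is the discounted occupation measure of their Routing Game.

**Limits of the Routing Game.** This identity is proved at $\tau=1$. Every Routing Game configuration that they select for localization has $\tau\ne1$ and uses a "myopic" rule, for which no equilibrium result is claimed. Changing the regularizer cannot repair this. If $\max_\nu\{\langle\nu,Q\rangle+\Omega(\nu)\}=\log\sum_ie^{Q_i}$ for all $Q$, as their forward recursion requires, then the maximizer is the gradient of the right side. That is the $\tau=1$ policy.

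The Routing Game also lies outside the usual theory of stochastic games. Its payoffs may be $-\infty$, and its continuation value is the logarithm of a difference of exponentials. The weights $\alpha,\beta$ enter the occupation measure but not the players' objectives.

**Attribution in finite games.** We work with finitely many actions and expected real payoffs, and we use the same discounts for payoffs and occupation. The difficulty is that a player can have a stake in an activation only if some moves lead toward the inputs. Such moves add to the occupation measure that is supposed to be the explanation. We give two ways around this. With two players the extra visits cancel in sign. With three players they are never made in equilibrium.

**Contributions.**

*(i)* We determine exactly the temperatures at which $\alpha\beta$-LRP is an equilibrium of a finite game, for every number of players (Theorem 1). With a positive stabilizer, no tie-breaking is needed.

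*(ii)* We give linear-size games for every rule computed by a bounded arithmetic circuit (Theorems 2 and 3).

*(iii)* We extend the two-player game to all real temperatures and to full attention (Theorem 4).

*(iv)* We characterize the attribution maps of finite games (Theorem 5).

## 2 Related Work

**Game and trajectory views.** Gaubert and Vlassopoulos (2025) express the output of a ReLU network as the value of a finite, zero-sum, turn-based game. Zimmermann et al. (2026) read the gradient from a variant of this game and introduce the Routing Game. We keep their signed neuron states and their occupation formula. Our lower bounds show that the class of games used for the gradient cannot produce $\alpha\beta$-LRP.

**Relevance propagation.** The $\alpha\beta$ rule is due to Bach et al. (2015). Zhang et al. (2018) describe the case $\beta=0$ by a Markov chain. Xiong et al. (2026) treat relevance as a signed measure on walks. Gibaru and Nyiri (2026) obtain LRP rules as entropic projections of an input-dependent reference law. These accounts take the input-dependent propagation weights as given. Here they must arise from equilibrium play under fixed transitions.

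**Stop-gradients.** LRP is often implemented by differentiating a network in which some factors are detached (Ali et al., 2022). Balduzzi et al. (2020) observe that stop-gradients can produce any smooth vector field, and relate them to games. Our two-player construction realizes this device by a $2\times2$ game.

**Universality of equilibria.** Arithmetic by mixed strategies is a standard technique (Datta, 2003; Daskalakis et al., 2009; Etessami and Yannakakis, 2010). Our Lemma 1 builds on the usual comparison gadget, found for example in Vigeral and Viossat (2016). Levy (2016) represents continuous semialgebraic functions by equilibrium strategies, and the three-player half of Theorem 5 is an analogue of his result. Those works control strategies or payoffs. We must also control which states are visited. For this we exploit a known contrast: bimatrix games always have quasi-strict equilibria (Norde, 1999), while three-player games need not (see Brandt and Fischer, 2008).

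## 3 Backward Attribution

A network is a directed acyclic graph with $E$ edges, no isolated nodes, inputs $1,\dots,n$ and a non-input sink $u$. Node $j$ has activation $a_j(x)$, with $a_i=x_i$ at the inputs and $f=a_u$. A *backward rule* assigns a multiplier $K_{ij}(x)$ to each edge $i\to j$ and sets
$$\rho_u=1,\qquad \rho_i=\sum_jK_{ij}\rho_j\quad(i\neq u),\qquad R_i=f(x)\rho_i. \tag{1}$$

**The tempered $\alpha\beta$ rule.** Write $[t]^\pm=\max(\pm t,0)$. In a ReLU network, $a_j=[z_j]^+$ with $z_j=\sum_ia_iW_{ij}+b_j$. Fix $\alpha,\tau>0$ and $\beta,\varepsilon\ge0$, and put $\theta=1/\tau$. For $\kappa\in\{+,-\}$ define
$$\pi^\kappa_{ij}=\frac{([a_iW_{ij}]^\kappa)^\theta}{\sum_k([a_kW_{kj}]^\kappa)^\theta+([b_j]^\kappa)^\theta+\varepsilon},\qquad K_{ij}=\alpha\pi^+_{ij}-\beta\pi^-_{ij}, \tag{2}$$
with $0/0=0$. At $\tau=1$ this is $\alpha\beta$-LRP. Otherwise it is the myopic rule of Zimmermann et al. (2026). Writing $\varepsilon^\theta$ for the stabilizer would only rename a parameter.

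**Routing laws.** A *routing law* consists of functions $T^\kappa_{ij}(x)\ge0$ with $\sum_{i,\kappa}T^\kappa_{ij}\le1$, and constants $\gamma^\pm\ge0$. It defines a Markov chain on the states $s_{j,q}$, $q\in\{+,-\}$, started at $s_{u,+}$. From $s_{j,q}$ the chain moves to $s_{i,q\kappa}$ with probability $T^\kappa_{ij}$ and discount $\gamma^\kappa$. Otherwise it stops.

Subtracting the occupation recursions for the two signs gives (1) with $K=\gamma^+T^+-\gamma^-T^-$. Every rule with bounded multipliers arises in this way: take $\gamma^\pm=\gamma$ large and $T^\kappa=[K]^\kappa/\gamma$.

Let $\Pi_x$ be the law given by $T^\kappa=\pi^\kappa/2$, $\gamma^+=2\alpha$ and $\gamma^-=2\beta$. For $\tau=1$ and $f(x)>0$, this is the equilibrium law of the Routing Game, read at its activation and input states.

**Circuits.** A *circuit* is a straight-line program in $x$ and real constants.

- It is *rational* if its gates are $+,-,\times,\div,\max$.
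- It is *algebraic* if it may also use root gates. Such a gate receives the coefficients of a polynomial $p$ with $p(0)\ge0\ge p(1)$ and exactly one zero in $[0,1]$. It returns that zero.
- It is *regular on $X$* if all inputs and gates are defined and bounded on $X$. Denominators may be arbitrarily small, provided the quotients stay bounded.

## 4 Attribution as a Finite Game

**Setup.** A *finite game* has $N$ players and a finite acyclic state graph. Its states are the neuron states $s_{j,\pm}$, a cemetery $\dagger$, and auxiliary states. Play starts at $s_{u,+}$. It ends at $\dagger$, which pays zero, or at an input state $s_{i,\pm}$, which pays $\pm\phi_i(x_i)$. We call $\phi_i:\mathbb R\to\mathbb R^N$ the *encoding*.

At every other state, the players choose simultaneously from finite action sets. Their choices determine a reward vector, a transition law, and a nonnegative discount for each transition. None of these depends on $x$. As in the earlier network games, discounts may exceed one. Players know $x$ and the history, and maximize expected discounted payoff.

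A subgame-perfect Nash equilibrium (SPNE) is an equilibrium after every history, with payoffs discounted from that point. One exists by backward induction and Nash's theorem. Given an SPNE, $V_k(s)$ is player $k$'s value at $s$. The occupation $\Gamma_x(s)$ is the expected cumulative discount at which $s$ is visited, counted as zero when it is not visited. Put
$$G_j=\Gamma_x(s_{j,+})-\Gamma_x(s_{j,-}).$$

A game *represents* a rule on $X$ if $G_j=\rho_j(x)$ for all nodes $j$, all $x\in X$ and **every** SPNE. It *reproduces* a routing law if, in every SPNE, the visited neuron states and their cumulative discounts have that law.

The *size* of a game is the number of triples (state, action profile, successor) of positive transition probability. It is *turn-based* if at most one player has a choice at each state. It is *zero-sum* if $N=2$ and all payoff vectors sum to zero.

**Theorem 1 ($\alpha\beta$-LRP representation and its limits).** *For a ReLU network and a bounded input set $X$, let $X_\varepsilon=X$ if $\varepsilon>0$. If $\varepsilon=0$, obtain $X_\varepsilon$ by removing the inputs at which a coordinate or a pre-activation vanishes.*

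*(i) If $1/\tau$ is an integer, a finite two-player game of size $O(E)$ represents (2) on $X_\varepsilon$. Each player has at most two actions at each state, and every SPNE satisfies*
$$R_j=f(x)\bigl(\Gamma_x(s_{j,+})-\Gamma_x(s_{j,-})\bigr),\qquad V_1(s_{j,\pm})=\pm a_j. \tag{3}$$

*(ii) If $\tau$ is rational, a finite three-player game of size $O(E)$ satisfies (3) and reproduces $\Pi_x$ on $X_\varepsilon$.*

*(iii) There are a network with three inputs and two hidden neurons, and an open box $X=X_\varepsilon$, for which the following hold. They hold for games of any size, with any values and any encodings.*

- *(a) If $\tau$ is irrational, no finite game represents (2).*
- *(b) If $1/\tau$ is not an integer, no finite two-player game does.*
- *(c) No finite turn-based game and no finite zero-sum game does, at any $\tau$.*
- *(d) If $\beta=0$, no finite two-player game reproduces $\Pi_x$, at any $\tau$.*

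*In (i) and (ii) the encodings are linear and the constants in $O(E)$ depend only on $\tau$. At removed inputs, the conclusions hold for a suitably chosen SPNE. Both parts extend to $X=\mathbb R^n$ if inputs and activations are paid on the scale $t\mapsto t/(1+|t|)$.*

Appendix E proves the theorem. Its positive parts are instances of the next two results.

### 4.1 The Betting Game

Player 2 announces a number through a mixed action, and player 1 bets that it is too high or too low. The bet is settled by continuing the game from a positive or a negative state. In equilibrium the announcement is correct and both bets are equally likely. The number is therefore read without changing the signed occupation.

**Theorem 2 (Rule representation).** *Suppose a rational circuit with $C$ gates, regular on $X$, computes all $a_j$ and $K_{ij}$. Then a finite two-player game of size $O(C+E)$ represents the rule on $X$. Each player has at most two actions at each state, $\phi_i(t)=(t,-t)$, and $V(s_{j,\pm})=\pm(a_j,-a_j)$ in every SPNE.*

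This covers layer-wise mixtures of the $\varepsilon$-, $\gamma$- and $\alpha\beta$-rules, wherever their circuits are regular. Appendix B gives the game and the proof.

### 4.2 The Audit Game

Player 3 routes the trajectory, and player 1 may object to the routing probabilities. Only an objection leads to the states that compute those probabilities. A cycle of incentives among the three players prevents objections in equilibrium, while any routing error would make one profitable.

**Theorem 3 (Trajectory representation).** *Suppose an algebraic circuit with $C$ gates, regular on $X$, computes all $a_j$ and all probabilities of a routing law. Then a finite three-player game reproduces that law on $X$, with $\phi_i(t)=(t,0,0)$ and $V(s_{j,\pm})=\pm(a_j,0,0)$ in every SPNE. Its size is $O(C+E)$, with a constant depending only on the largest degree of a root gate.*

In particular, the trajectory Hellinger distances of Zimmermann et al. (2026) can be read from the neuron states of this game. Appendix C gives the proof.

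### 4.3 Attention via regularized choices

At a *regularized state*, one player chooses a continuation probability $\nu\in[0,1]$ and receives $\Omega(\nu)$ from the other. Here $\Omega$ is continuous and strictly concave. Such states occur in the Softplus game of Gaubert and Vlassopoulos (2025). Put $\nu_\Omega(g)=\arg\max_\nu\{\nu g+\Omega(\nu)\}$.

**Theorem 4 (Regularized gates).** *If regularized states are allowed, Theorem 2 also holds for circuits with gates $g\mapsto\nu_\Omega(g)$.*

Three regularizers are useful.

- Shannon entropy gives the logistic function, and hence $e^g=\nu_\Omega(g)/(1-\nu_\Omega(g))$.
- The choice $\Omega(\nu)=-\nu^{1+\tau}/(1+\tau)$ gives $g^{1/\tau}$ on $[0,1]$.
- The probit regularizer $\Omega=\Phi'\circ\Phi^{-1}$ of Zimmermann et al. (2026) gives the normal distribution function $\Phi(g)$, because $\Omega'=-\Phi^{-1}$.

Thus two players represent (2) at every real $\tau>0$. These gates also compute softmax, stabilized LayerNorm and GELU on bounded input sets. The resulting game computes a transformer's attention pattern itself, and it applies to rules that pass relevance through queries and keys. Examples are the exact gradient and AttnLRP (Achtibat et al., 2024). For the latter we take sign-matched stabilizers, and inputs at which the stabilized quantities are nonzero.

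## 5 Which Maps Are Equilibria

A function is *piecewise rational* if its domain has a finite semialgebraic partition such that, on each piece, it is a quotient of polynomials with nonvanishing denominator.

**Theorem 5 (Classification).** *Let $X\subset\mathbb R^n$ be a bounded open box, let $f:X\to\mathbb R$ and $\rho:X\to\mathbb R^n$, and let $N\ge2$. The following are equivalent.*

1. *Some finite $N$-player game with linear encodings has $V_1(s_{u,+})=f(x)$ and $(G_1,\dots,G_n)=\rho(x)$ in every SPNE, for almost every $x\in X$.*
2. *The pair $(f,\rho)$ agrees almost everywhere with a bounded map that is piecewise rational if $N=2$, and semialgebraic if $N\ge3$.*

Appendix D gives the proof. The table adds the two restrictions proved in Appendix E.3.

| Finite games | Input maps, with linear encodings | Temperatures of (2) |
|---|---|---|
| Turn-based | only maps with finitely many values | none |
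| Zero-sum | only the gradient of the value | none |
| Two players | exactly the bounded piecewise rational maps | exactly $1/\tau\in\mathbb N$ |
| Three or more players | exactly the bounded semialgebraic maps | exactly $\tau\in\mathbb Q$ |

## 6 Discussion & Conclusion

An equilibrium description of $\alpha\beta$-LRP needs neither entropy, nor log-space values, nor $\tau=1$. Within finite games it does need simultaneous moves and payoffs that are not zero-sum. The price of our constructions is a linear number of auxiliary states that carry out arithmetic.

Theorem 5 also limits what such a description can justify. Essentially every bounded semialgebraic attribution map is an equilibrium outcome, even one unrelated to $f$. An argument for a particular rule must therefore rest on the particular game. We leave open whether two players can reproduce the full law $\Pi_x$ when $\beta>0$ and $1/\tau$ is an integer.

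---

# Supplementary Materials

## A Notation and Conventions

The *weight* of a transition is its probability times its discount. Values and occupations depend on transitions only through weights. Any finite list of nonnegative weights can be realized by a uniform transition law and suitable discounts.

We build games by adding states whose successors already exist, so they are acyclic. After any history, the continuation of an SPNE is an SPNE of the subgame reached. Suppose each successor of $s$ has the same value in all its SPNEs. Then the move at $s$ is a Nash equilibrium of a fixed one-shot game. This is how our inductions cover history-dependent equilibria.

A bar denotes expectation over the mixed actions at one state. A profile is *Markov* if its mixed actions depend only on the current state. We use standard facts on semialgebraic sets from Bochnak et al. (1998).

## B Betting Game

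### B.1 Wires

The *signature* of a state under an SPNE is $(V_1,V_2,G)$, where $G=(G_j)_j$ is computed in the subgame started there. A *wire* with signature $Y(x)$ is a pair of states with signatures $Y(x)$ and $-Y(x)$, in every SPNE and for every $x\in X$. We identify a wire with its signature. The input states form the wires $(x_i,-x_i,e_i)$, where $e_i$ is a unit vector.

Given wires $Y_k$ and constants $c_k,r_1,r_2$, to *continue with* $\sum_kc_kY_k+(r_1,r_2,0)$ means the following. Pay $(r_1,r_2)$, and put weight $|c_k|$ on the state of wire $k$ that has the sign of $c_k$. Every such combination is again a wire.

**Lemma 1 (Detached multiplication).** *Let $U,D,Z$ be wires with $V_2(D)=V_2(Z)=0$ and $V_1(D)>0$. Suppose $k=V_1(U)/V_1(D)$ is bounded on $X$. Then two additional $2\times2$ states form the wire $kZ$. The same holds with the players exchanged.*

*Proof.* Fix $B>\sup_X|k|$. Player 1 picks $\sigma\in\{\pm1\}$ and player 2 picks $y\in\{\pm1\}$. Play continues with
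$$\sigma U-B\sigma yD+ByZ+(0,\sigma y,0). \tag{4}$$
The part of player 1's expected payoff that depends on her action is $\sigma V_1(D)(k-B\bar y)$. For player 2 it is $\bar\sigma y$.

If $B\bar y<k$, then $\bar\sigma=1$, so $\bar y=1$ and $B<k$. This is impossible, and $B\bar y>k$ is excluded symmetrically. Hence $\bar y=k/B\in(-1,1)$. Player 2 mixes, so $\bar\sigma=0$.

The two actions are independent, so the expectation of (4) is $kZ$. The second state uses $-Z$ in place of $Z$. ∎

Call a bounded function $g$ *readable* if $(g,0,0)$ and $(0,g,0)$ are wires.

**Lemma 2 (Circuit evaluation).** *Every input and gate of a regular rational circuit can be made readable, at an additional size of $O(1)$ each.*

*Proof.* First suppose $(g,-g,G)$ is a wire and $g$ is bounded. Apply Lemma 1 with this wire as $U$ and with $D=Z=(1,0,0)$. This gives $(g,0,0)$. Exchanging the players and negating $U$ gives $(0,g,0)$. So $g$ is readable. In particular, the inputs are readable.

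Constants, sums and differences are immediate. For a product $gg'$, apply Lemma 1 to $U=(g,0,0)$, $D=(1,0,0)$ and $Z=(g',0,0)$. For a quotient $g/d$, use $U=(gd,0,0)$, $D=(d^2,0,0)$ and $Z=(1,0,0)$. Repeat both constructions with the players exchanged.

For $M=\max(g,g')$, add two states. At the first, player 1 chooses between $(g,-g,0)$ and $(g',-g',0)$. At the second, player 2 chooses between their negatives. At a tie the two options have the same signature. These states form the wire $(M,-M,0)$, so $M$ is readable by the first paragraph. ∎

### B.2 Proof of Theorem 2

By Lemma 2, all $a_j$ and $K_{ij}$ are readable. We add the neuron states in topological order. Suppose that for each predecessor $i$ of $j$, the states $s_{i,\pm}$ form a wire $(a_i,-a_i,H_i)$. For inputs this holds with $H_i=e_i$.

Subtracting the wire $(a_i,-a_i,0)$ gives $Z_i=(0,0,H_i)$. Lemma 1, with $U=(K_{ij},0,0)$ and $D=(1,0,0)$, gives the wire $K_{ij}Z_i$. Let $s_{j,\pm}$ continue with
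$$\pm\Bigl((a_j,-a_j,0)+\sum_iK_{ij}Z_i\Bigr).$$
Counting the visit to $s_{j,\pm}$ itself, these states form the wire $(a_j,-a_j,H_j)$, where
$$H_j=e_j+\sum_iK_{ij}H_i.$$
Coordinate $i$ of $H_u$ is therefore the sum, over paths from $i$ to $u$, of the product of the multipliers. By (1) this is $\rho_i$. Each gate and each edge contributes $O(1)$ to the size. ∎

### B.3 Proof of Theorem 4

It suffices to show that $\nu=\nu_\Omega(g)$ is readable when $g$ is. Put $M=\nu g+\Omega(\nu)$ and fix constants $c_1,c_2$. Add two regularized states, at both of which stopping leads to $\dagger$.

- At the first, player 1 decides whether to continue with $(g,-g+c_2,0)$.
- At the second, player 2 decides whether to continue with $(-g+c_1,g,0)$.

Each mover has the unique best choice $\nu$. The signatures are $(M,-M+c_2\nu,0)$ and $(-M+c_1\nu,M,0)$. A state with weight one on each has signature $(c_1\nu,c_2\nu,0)$. Take $(c_1,c_2)=\pm(1,0)$ and $\pm(0,1)$. ∎

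## C Audit Game

A state *has worth $g$* if its value is $(g(x),0,0)$ in every SPNE, for every $x\in X$. A bounded function $g$ is *available* if there are states of worth $g$ and $-g$. The inputs are available, and so are affine combinations of available functions.

### C.1 The audited coin

**Lemma 3 (Audited coin).** *Let $p_x$ be a polynomial of degree at most $m$, where $m\ge1$, with available coefficients and $p_x(0)\ge0\ge p_x(1)$. Let $s_0,s_1$ be states that each have a worth. One can add a state, of size depending only on $m$, at which every SPNE behaves as follows. No reward is paid, and play moves with discount one, to $s_1$ with probability $\bar t$ and to $s_0$ otherwise. Here $\bar t\in[0,1]$ is a zero of $p_x$. Every such zero occurs in some SPNE.*

*Proof.* **Residuals.** Omit $x$ and write
$$p(t)=(1-t)p(0)+tp(1)+t(1-t)\sum_{k=0}^{m-2}c_kt^k. \tag{5}$$
The $c_k$ are fixed linear combinations of the coefficients, so they are available. Choose a constant $B$ with $|c_k|\le B$ on $X$ for all $k$.

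Player 3 picks bits $t$ and $y_3$. Player 2 picks a bit $y_2$ and bits $v_k,w_k$ for $0\le k\le m-2$. To each *working bit* $\xi\in\{t,v_k,w_k\}$ attach a residual:
$$h_{v_0}=t-v_0,\qquad h_{w_0}=1-t-w_0,$$
$$h_{v_k}=tv_{k-1}-v_k,\qquad h_{w_k}=tw_{k-1}-w_k\qquad(k\ge1),$$
$$h_t=(1-t)\Bigl(p(0)+\sum_k(c_k+B)v_k\Bigr)+t\Bigl(p(1)-B\sum_kw_k\Bigr).$$
At every pure profile,
$$\xi=0\ \Rightarrow\ h_\xi\ge0,\qquad \xi=1\ \Rightarrow\ h_\xi\le0. \tag{6}$$
The bit $t$ is independent of player 2's bits. By (5), all $\bar h_\xi$ therefore vanish if and only if
$$\bar v_k=\bar t^{\,k+1},\qquad \bar w_k=\bar t^{\,k}(1-\bar t)\quad\text{for all }k,\qquad p(\bar t)=0. \tag{7}$$

**Payoffs.** Player 1 either passes or raises an objection $(\xi,\sigma)$, with $\sigma\in\{\pm1\}$. Let $o_{\xi,\sigma}$ be the indicator of this objection, and let $o$ be the sum of all these indicators. The state $s_t$ always receives weight one. In addition, the players receive
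$$\begin{aligned}
U_1&=\sum_{\xi,\sigma}o_{\xi,\sigma}\,(\sigma h_\xi+y_3-2y_2),\\
U_2&=\sum_{\xi\ne t}\xi\,(o_{\xi,+}-o_{\xi,-})+y_2(o-2y_3),\\
U_3&=t\,(o_{t,+}-o_{t,-})+y_3(y_2-2o).
\end{aligned}$$
Only the term $\sigma h_t$ depends on $x$. At each pure profile it is an affine combination of available functions. We pay it, after the objection $(t,\sigma)$, through a constant reward and weights on the corresponding states. All other terms are rewards. After a pass, the transition to $s_t$ is deterministic and has discount one.

The worth of $s_t$ affects nobody's incentives, since only player 1 receives it and she does not choose $t$. The payoffs of players 2 and 3 are linear in their own bits. So a bit with positive expected coefficient equals one almost surely, and a bit with negative expected coefficient equals zero.

**No objection is raised.** Suppose $\bar o>0$, and choose $\xi$ with $\bar o_{\xi,+}+\bar o_{\xi,-}>0$. Some objection played with positive probability has $\sigma\bar h_\xi\le0$:

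- If $\bar o_{\xi,+}>\bar o_{\xi,-}$, then $\bar\xi=1$, and $(\xi,+)$ qualifies by (6).
- If $\bar o_{\xi,+}<\bar o_{\xi,-}$, then $\bar\xi=0$, and $(\xi,-)$ qualifies by (6).
- Otherwise both are played, and one of them qualifies.

This objection is at least as good as passing, so $\bar y_3\ge2\bar y_2$. If $\bar y_3=0$, the coefficient of $y_2$ is positive and $\bar y_2=1$, a contradiction. Hence $\bar y_3>0$, which requires $\bar y_2\ge2\bar o>0$. This in turn requires $\bar o\ge2\bar y_3$. Together these give $\bar y_3\ge8\bar y_3>0$, which is impossible. So $\bar o=0$.

**The coin is correct.** If $\bar y_2>0$, then $\bar y_3=1$ and the coefficient of $y_2$ is negative, a contradiction. Thus $\bar y_2=0$. Passing is optimal, so $|\bar h_\xi|+\bar y_3\le0$ for every $\xi$. Therefore $\bar y_3=0$ and (7) holds. Since $o=y_2=y_3=0$ almost surely, no reward is paid.

Conversely, if $o=y_2=y_3=0$ and (7) holds, all players are indifferent among their actions. So every zero of $p$ in $[0,1]$ occurs. ∎

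### C.2 Proof of Theorem 3

**Every gate is available.** Let $g,g',d$ be available, with $d>0$ and $|g/d|<B$. Apply Lemma 3 to
$$p(t)=g-B(2t-1)d, \tag{8}$$
with $s_1$ and $s_0$ of worth $Bg'$ and $-Bg'$. The only zero satisfies $B(2\bar t-1)=g/d$, so the new state has worth $(g/d)g'$. Exchanging the exits negates it. This gives products and quotients, a general denominator being made positive by squaring as in Lemma 2.

For a root gate, use its polynomial, an exit $s_1$ of worth $\pm1$, and $s_0=\dagger$. If $|g|<B$, then $|g|/B$ is the root of $g^2/B^2-t^2$. This gives $\max(g,g')=(g+g'+|g-g'|)/2$.

**Payments.** Let $g$ be available and let $s$ have worth $g'$. Use (8) with $d=1$. Let the exits $s_1$ and $s_0$ pay player 1 the rewards $B$ and $-B$, and then move to $s$ with discount one. The new state has worth $g+g'$. In every SPNE it leads to $s$ with certainty and discount one, through auxiliary states only. We call this *paying $g$ before $s$*.

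**Neuron states.** Proceed in topological order. Suppose $s_{i,\pm}$ has worth $\pm a_i$ for each predecessor $i$ of $j$, and fix a sign $q$. Number the pairs $(i,\kappa)$ by $k=1,\dots,M$. Let $T_k$ be their routing probabilities, and put $T_{M+1}=1-\sum_{k\le M}T_k$.

For the $k$th pair, take a state that moves to $s_{i,q\kappa}$ with discount $\gamma^\kappa$, and pay $-\gamma^\kappa q\kappa a_i$ before it. Call the result $\ell_k$. It has worth zero.

Put $\chi_{M+1}=\dagger$. For $k=M,\dots,1$, let $\chi_k$ be the coin with exits $s_1=\ell_k$ and $s_0=\chi_{k+1}$, and with polynomial
$$p(t)=(1-t)T_k-t\sum_{l>k}T_l.$$
Each $\chi_k$ has worth zero whichever root is selected, so Lemma 3 applies at every step. Define $s_{j,q}$ by paying $qa_j$ before $\chi_1$. It has worth $qa_j$.

By induction on $k$, play from $s_{j,q}$ reaches $\chi_k$ with probability $S_k=\sum_{l\ge k}T_l$, and reaches $\ell_k$ with probability $T_k$. Indeed, if $S_k>0$, the only root is $T_k/S_k$. If $S_k=0$, the coin is not reached.

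Hence the next neuron state is $s_{i,q\kappa}$ with probability $T^\kappa_{ij}$, and it is reached with discount $\gamma^\kappa$. This holds after every history, so the routing law is reproduced. Each gate and each edge uses a bounded number of coins. ∎

## D Classification

### D.1 Necessity in Theorem 5

The pairs consisting of an input and a Markov SPNE form a semialgebraic set with nonempty fibers. It has a semialgebraic section. Values and occupations are polynomials in the input and the mixed actions, so they are bounded and semialgebraic along this section.

For $N=2$ the section can be chosen piecewise rational. Take an equilibrium of a bimatrix game, with supports $I$ and $J$. Consider player 1's mixed actions supported in $I$ against which all actions in $J$ are best replies. They form a nonempty polytope, and player 2 has a corresponding polytope. Any pair of points from these polytopes is an equilibrium, and in particular any pair of vertices is.

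By Cramer's rule, one of finitely many rational formulas in the payoff entries therefore gives an equilibrium. The condition that a formula is defined and gives an equilibrium is semialgebraic. Select the first valid formula at each state, by backward induction. ∎

### D.2 Sufficiency in Theorem 5

Use the network with edges $i\to u$ only, and set $a_u=f$ and $K_{iu}=\rho_i$. By Theorems 2 and 3, it suffices to find circuits that compute these functions and are regular on a set of full measure. Players beyond the third are given a single action.

**Indicators and rational pieces.** For a nonzero polynomial $P$, the gate $P/|P|$ is regular off a null set. The indicator $\mathbf 1_A$ of a semialgebraic set is almost everywhere a polynomial in such gates. A bounded function equal to $P_A/Q_A$ on the pieces $A$ is the quotient of $\sum_A\mathbf 1_AP_A$ by $\sum_A\mathbf 1_AQ_A$. This settles $N=2$.

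**Semialgebraic functions.** Call a function *computable* if it is given almost everywhere by an algebraic circuit that is regular on a set of full measure. We prove the following claim by induction on $m$.

> Let $F$ be bounded and semialgebraic, and let $A\subset X$ be semialgebraic. If $P(x,F(x))=0$ on $A$ for a nonzero polynomial $P$ of degree $m$ in its last variable, then $\mathbf 1_AF$ is computable.

Every semialgebraic function satisfies such an equation on all of $X$, so the claim completes the proof.

If $m=0$, then $A$ is null. Let $m\ge1$, and let $P'$ be the derivative in the last variable. The induction hypothesis handles the part of $A$ where $P'(x,F(x))=0$. So assume that $\sigma(x)=\operatorname{sgn}P'(x,F(x))$ is nonzero on $A$.

Fix $B>\sup|F|$. For $x\in A$, let $l(x)$ be the largest zero of $P'(x,\cdot)$ in $(-B,F(x))$, or $-B$ if there is none. Let $r(x)$ be the smallest zero in $(F(x),B)$, or $B$ if there is none. Set $l=r=\sigma=0$ outside $A$.

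The functions $l$ and $r$ are bounded and semialgebraic. On semialgebraic pieces they are constants or zeros of $P'$, so they are computable by induction. The function $\sigma$ is a difference of indicators. Now consider
$$p(t)=-\sigma\,P\bigl(x,l+t(r-l)\bigr)-(1-\mathbf 1_A)\,t.$$
Its coefficients are bounded and computable. It is strictly decreasing on $[0,1]$ and has a zero $t^*$ there. A root gate returns $t^*$, and $\mathbf 1_AF=l+t^*(r-l)$. ∎

## E The Tempered $\alpha\beta$ Rule

### E.1 Proof of Theorem 1(i) and (ii)

**Positive stabilizer.** If $\theta$ is an integer, the forward pass and (2) form a rational circuit with $O(E)$ gates. If $\theta$ is rational with denominator $m$, we also need $g^{1/m}$ for $0\le g\le B$. This is $B^{1/m}$ times the root of $g/B-t^m$. For $\varepsilon>0$ these circuits are regular on every bounded set, so Theorems 2 and 3 apply.

**Zero stabilizer.** Put $z_i=x_i$ at the inputs and add the sign gates $z_i/|z_i|$. They are regular on $X_0$. The indicator $\iota^\kappa_{ij}$ of $[a_iW_{ij}]^\kappa>0$ is either identically zero or one of $[\operatorname{sgn}z_i]^\pm$.

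Whenever $[b_j]^\kappa=0$, add $\prod_i(1-\iota^\kappa_{ij})$ to the denominator in (2). This replaces a zero denominator by one and changes nothing else. The circuit is now regular on $X_0$.

**Removed inputs.** At a removed input, only sign gates of the form $0/0$ are undefined, and the circuit is correct if they return zero. At the corresponding states, select $\bar\sigma=\bar y=0$ in Lemma 1, or $\bar t=1/2$ in (8). These are stage equilibria, and they return zero. The inductions of Appendices B and C then apply to every SPNE that makes these selections. Backward induction provides one.

**Unbounded inputs.** Use $\hat x_i=x_i/(1+|x_i|)$ as the circuit's inputs, and put $\lambda=\min_i(1-|\hat x_i|)\in(0,1]$. The quotient $\lambda x_i=\lambda\hat x_i/(1-|\hat x_i|)$ is bounded by one.

Run the preceding circuit on $\lambda x$, with biases $\lambda b_j$ and stabilizer $\lambda^\theta\varepsilon$. It computes $\lambda a_j$ and the original $\pi^\kappa_{ij}$. It also gives $a_j/(1+a_j)=\lambda a_j/(\lambda+\lambda a_j)$ at each non-input node. All gates are bounded, so Theorems 2 and 3 apply with these rescaled activations. ∎

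### E.2 Fields of definition

Let $F_0\subset\mathbb R$ be the field generated by the rewards, transition probabilities and discounts of a finite game.

**Lemma 4 (Arithmetic of occupation measures).** *Fix $x$.*

1. *Some SPNE has all occupations algebraic over the field generated by $F_0$ and the terminal payoffs.*
2. *If $N=2$, some SPNE has all occupations in the field generated by $F_0$ and the payoffs of those input states that have positive occupation in that SPNE.*

*Proof.* (1) The Markov SPNEs form a nonempty semialgebraic set defined over the stated field. By the Tarski–Seidenberg transfer principle, this set has a point over the real closure of that field.

(2) We use Norde's theorem (1999): every bimatrix game has an equilibrium in which each player gives positive probability to all of his or her pure best replies.

We construct a Markov SPNE backward. Let $F_s$ be generated by $F_0$ and the payoffs of the input states with positive occupation from $s$. We maintain that the values and occupations from $s$ lie in $F_s$. This is clear at terminal states.

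At another state, apply Norde's theorem to the stage game with the continuation values already chosen. Let $I,J$ be the supports. Let $F$ be generated by $F_0$ and the fields $F_{s'}$ of the successors that have positive weight under some profile in $I\times J$. All payoff entries in $I\times J$ lie in $F$.

The equilibrium satisfies linear equations over $F$: the probabilities vanish off the supports and sum to one, and each player is indifferent within the support. It also satisfies strict inequalities: the probabilities on the supports are positive, and all other actions are strictly worse.

The solutions over $F$ of a consistent linear system over $F$ are dense among its real solutions. So some solution over $F$ satisfies the strict inequalities too. It is an equilibrium with the same supports. With this choice $F_s=F$, and the induction continues. ∎

### E.3 Turn-based and zero-sum games

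A finite turn-based game has a pure Markov SPNE at every input. There are finitely many pure Markov profiles, and each determines $G$ independently of $x$. So **a map represented by a finite turn-based game takes finitely many values.**

For a zero-sum game, let player 1 receive $\pm\eta_i$ at $s_{i,\pm}$, and let $V(\eta)$ be her value at the root. By Appendix D.1, $V$ is piecewise rational on $\mathbb R^n$. The next lemma is a version of the envelope theorem of Mills (1956).

**Lemma 5 (Zero-sum games give gradients).** *If all SPNEs at $\eta$ have the same vector $G^*=(G_1,\dots,G_n)$, then $V$ is differentiable at $\eta$ with gradient $G^*$.*

*Proof.* Under a Markov profile $(\sigma,\sigma')$, player 1's payoff has the form $J(\sigma,\sigma')+\langle G(\sigma,\sigma'),\eta\rangle$, with $J$ and $G$ continuous.

Let $\eta^k\to\eta$, and choose Markov SPNEs $(\sigma_k,\sigma'_k)$ at $\eta^k$. Every subsequence has a further subsequence converging to a Markov SPNE $(\sigma,\sigma')$ at $\eta$. Along it, the saddle-point inequalities give
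$$\langle G(\sigma,\sigma'_k),\eta^k-\eta\rangle\le V(\eta^k)-V(\eta)\le\langle G(\sigma_k,\sigma'),\eta^k-\eta\rangle.$$
Both coefficient vectors tend to $G^*$. ∎

### E.4 Proof of Theorem 1(iii)

Take
$$f(x)=\bigl[\,[x_1-x_3]^++[x_2]^+\bigr]^+,\qquad X=(3,4)\times(1,2)\times(1,2).$$
No coordinate or pre-activation vanishes on $X$. Put
$$h=x_1-x_3,\qquad S=h^\theta+x_2^\theta+\varepsilon,\qquad \mu(t)=\frac{\alpha^2t^\theta}{t^\theta+\varepsilon}.$$
Rule (2) gives
$$\rho_1=\frac{\mu(x_1)h^\theta}{S},\qquad \rho_2=\frac{\mu(x_2)x_2^\theta}{S}. \tag{9}$$
The function $\rho_2$ is strictly monotone in $x_1$ and in $x_3$, and $\rho_1$ is strictly monotone in $x_2$. Suppose a finite game represents the rule on $X$.

For (a) and (b), fix $x_2$ and let $Y=\mathbb Q\cap(1,2)$. Let $L$ be the field generated by $F_0$, $\alpha$, $\varepsilon$, $x_2^\theta$, and the coordinates of $\phi_2(x_2)$ and of all $\phi_3(y)$ with $y\in Y$. It is countable. Solving (9) for $h^\theta$ shows that
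$$(t-y)^\theta\in L\bigl(\rho_2(t,x_2,y)\bigr)\qquad\text{for } t\in(3,4),\ y\in Y. \tag{10}$$

**(a) Irrational temperatures.** The functions $t\mapsto(t-y)^\theta$, $y\in Y$, are algebraically independent over $\mathbb C$. To see this, continue a monomial $\prod_y(t-y)^{\theta n_y}$ analytically around one point $y$. It is multiplied by $e^{2\pi i\theta n_y}$. Since $\theta$ is irrational, distinct monomials have distinct tuples of eigenvalues, so they are linearly independent.

Each nonzero polynomial over $L$ in these functions is thus a nonzero analytic function on $(3,4)$, and has countably many zeros. There are countably many such polynomials. Hence there is a $t$ at which the infinitely many numbers $(t-y)^\theta$ are algebraically independent over $L$.

By Lemma 4(1) and (10), all these numbers are algebraic over $L(\phi_1(t))$. That field has transcendence degree at most $N$ over $L$, a contradiction.

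**(b) Two players.** By (a), we may assume $\theta=k/m$ in lowest terms, with $m>1$. Choose $t\in(3,4)$ transcendental over $L$. By Lemma 4(2) and (10), every $(t-y)^\theta$ lies in $L(t,\phi_1(t))$.

This field is finitely generated over $L(t)$. Its elements algebraic over $L(t)$ therefore form a finite extension $L'$ of $L(t)$, and $L'$ contains every $(t-y)^\theta$.

Take a place of $L'$ above $t-y$, with normalized valuation $v$ and ramification index $e$. Then $m\,v\bigl((t-y)^\theta\bigr)=ke$, so $m$ divides $e$. Thus $L'/L(t)$ ramifies at infinitely many places. This is impossible for a finite extension of function fields in characteristic zero.

**(c) Turn-based and zero-sum games.** The turn-based case follows from Appendix E.3, since $\rho_2$ takes infinitely many values.

Suppose the game is zero-sum. Let $\eta_i$ be the first coordinate of $\phi_i$, restricted to the $i$th side of $X$. Each $\eta_i$ is injective, by the monotonicity noted after (9). Lemma 5 gives
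$$\nabla V(\eta(x))=(\rho_1,\rho_2,\rho_3)(x)\qquad\text{for }x\in X.$$

Write $V_{12}=\partial_1\partial_2V$. Since $V$ is piecewise rational, there is a nonzero polynomial $Q$ with the following property. Near any point where $Q\ne0$, the function $V$ is smooth, and $V_{12}$ either vanishes identically or does not vanish.

The graph of $\eta_i$ has at most countably many isolated points. By injectivity, $\eta_i$ takes infinitely many values at the remaining points. We can therefore choose $x_1,x_2$ over non-isolated points such that $Q(\eta_1(x_1),\eta_2(x_2),\cdot)$ is a nonzero polynomial. For $i=1,2$, fix a sequence $t_i^k\to x_i$ with $t_i^k\ne x_i$ and $\eta_i(t_i^k)\to\eta_i(x_i)$.

All but finitely many $x_3$ satisfy $Q(\eta(x))\ne0$. For such $x_3$ we have $V_{12}(\eta(x))\ne0$. Otherwise $V_{12}$ would vanish nearby, and $\rho_2(t_1^k,x_2,x_3)=\rho_2(x)$ for large $k$. The mean value theorem now gives
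$$\lim_k\frac{\eta_1(t_1^k)-\eta_1(x_1)}{t_1^k-x_1}=\frac{\partial_1\rho_2(x)}{V_{12}(\eta(x))},\qquad
\lim_k\frac{\eta_2(t_2^k)-\eta_2(x_2)}{t_2^k-x_2}=\frac{\partial_2\rho_1(x)}{V_{12}(\eta(x))}.$$
Both limits are nonzero, and the left sides do not depend on $x_3$. So their ratio is the same for all these $x_3$. But (9) gives
$$\frac{\partial_1\rho_2}{\partial_2\rho_1}=\frac{\mu(x_2)\,x_2}{\mu(x_1)\,(x_1-x_3)},$$
which is strictly increasing in $x_3$. This is a contradiction.

**(d) The trajectory law.** Let $\beta=0$, and suppose a finite two-player game reproduces $\Pi_x$. Then it represents the rule. Input 3 is reached only through a negative contribution, so $\Gamma_x(s_{3,\pm})=0$ in every SPNE.

Lemma 4(2) gives $\rho_2(x)\in F_0(\phi_1(x_1),\phi_2(x_2))$. For fixed $x_1,x_2$ this field is countable, whereas $\rho_2$ takes uncountably many values as $x_3$ varies. This contradiction completes the proof. ∎
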